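\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Approximating Utilitarian Welfare under the Latin Square Constraint without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Latin square allocation, $n$ agents share $n$ items over $n$ rounds. No agent holds two items at once, no item has two holders at once, and no agent gets the same item twice. For nonnegative additive valuations, Kawase, Roy, and Sanpui proved that utilitarian social welfare can be approximated in polynomial time within $1-1/e$ for partial allocations and within $(1-1/e)/4$ for complete allocations. Their proof solves an exponential-size linear program by the ellipsoid method and rounds the solution. We give a short, elementary proof of both guarantees. It uses a single operation: an agent picks a favorite matching at the current prices, and the prices in that matching move toward the agent's values. Small steps give the ratio $1-1/e$ for partial allocations, with no $\varepsilon$ loss. Full steps give the ratio $1/6>(1-1/e)/4$ for complete allocations. Both ratios are attained deterministically, and the only subroutine is bipartite matching.
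\end{abstract}

\section{Introduction}

An indivisible resource can often be shared by taking turns. Tour groups rotate among sites, and trainees rotate among departments. When $n$ agents rotate through $n$ items in $n$ rounds, the schedule is an $n\times n$ table whose entry in row $j$ and column $k$ names the holder of item $j$ in round $k$. If no name is repeated in a row or a column, the table is a \emph{partial Latin square}. If, in addition, no entry is blank, it is a \emph{complete Latin square}.

Kawase, Roy, and Sanpui~\cite{KRS} studied such schedules for agents with additive values for item--round pairs, and called this the \emph{Latin square allocation (LSA)} problem. Their main approximation result~\cite[Theorems~1 and~2]{KRS} concerns the sum of the agents' values. It says that this sum can be approximated in polynomial time within $1-1/e$ over partial squares and within $(1-1/e)/4$ over complete squares. The purpose of this paper is to give a simpler proof of these guarantees, by means of simpler algorithms.

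\subsection{Related Work}

The proof in~\cite{KRS} follows Gomes, Regis, and Shmoys~\cite{GRS} and Fleischer et al.~\cite{FGMS}. It sets up a configuration linear program (LP), solves the dual by the ellipsoid method, recovers a primal solution, and analyzes a randomized rounding by Chebyshev's sum inequality and the AM--GM inequality. A standard shortcut is to solve the LP with $n^3$ variables instead and to decompose its solution into matchings. That route still needs a polynomial-time LP algorithm, the Birkhoff--von Neumann decomposition, and the rounding analysis.

The partial problem is the packing form of planar three-index assignment. Katz-Rogozhnikov and Sviridenko~\cite{KS} obtained the ratio $0.669$ for planar three-index assignment by a dependent LP rounding, so we claim no record ratio in the partial setting. Hajirasouliha et al.~\cite{HJKS} gave the ratio $2/3-o(1)$ for the unweighted problem of extending a partial Latin square, and the ratio $1/4$ for finding its largest completable part.

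Methods from submodular maximization avoid the configuration LP. They include the continuous greedy algorithm of Calinescu et al.~\cite{CCPV}, the \textsc{TabularGreedy} algorithm of Golovin, Krause, and Streeter~\cite{GKS}, and the Poisson process of Ganz Rozenman et al.~\cite{GKSS}. Applied to partial LSA, they work with expected marginal values of a submodular function on an exponentially large ground set, and their stated guarantees are $1-1/e-\varepsilon$. Our first algorithm takes its outline from \textsc{TabularGreedy}: the agents fill a table of candidates in round-robin order, and each then draws one candidate at random.

Our price update also has precedents. With a full step, it is the update in the $1/2$-approximation algorithms of Dobzinski, Nisan, and Schapira~\cite{DNS} and Cohen, Katzir, and Raz~\cite{CKR}. Exponentially weighted averages of values serve as prices in the online algorithm of Feldman et al.~\cite{FKMMP}. Finally, our completion step (Lemma~\ref{lem:extend}) is the classical argument for a special case of Ryser's theorem~\cite{Ryser}. It is also used in~\cite{KRS}, with the roles of agents and rounds exchanged. We include its proof but claim no novelty for it.

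\subsection{Our Results}

Our results hold for every $n$ and all nonnegative integer valuations, as in~\cite{KRS}.

In Section~\ref{sec:partial}, we give a $(1-1/e)$-approximation algorithm for partial allocations (Theorem~\ref{thm:partial}). It keeps one price per item--round pair, updated as a running average. A one-line recurrence shows that the total price becomes large, and reading each price as an expectation converts the total price into welfare. There is no $\varepsilon$ loss because we make one pass more than the reciprocal of the step size $\delta$. This pass improves the ratio by a term of order $\delta$ and costs at most $n\delta^2$.

In Section~\ref{sec:complete}, we give a $1/6$-approximation algorithm for complete allocations (Theorem~\ref{thm:complete}). This implies the guarantee $(1-1/e)/4\approx0.158$ of~\cite{KRS}. The algorithm greedily serves half of the agents. It needs neither the result for partial allocations nor the division into four blocks in~\cite{KRS}, which treats even and odd $n$ separately.

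The proofs assume only two textbook facts~\cite{Schrijver}. A maximum-weight matching in a bipartite graph can be found in polynomial time, and a regular bipartite multigraph of positive degree has a perfect matching.

\section{Preliminaries}

\subsection{Model}

Write $[n]=\{1,\dots,n\}$. The sets $N$ of agents, $M$ of items, and $R$ of rounds are copies of $[n]$. The elements of $C=M\times R$ are called \emph{cells}. Agent $i$ has a nonnegative integer value $v_{ic}=v_{ijk}$ for the cell $c=(j,k)$, and $v_i(S)=\sum_{c\in S}v_{ic}$ for $S\subseteq C$. A \emph{bundle} is a possibly empty set of cells, no two of which share an item or a round. In other words, it is a matching between $M$ and $R$.

A \emph{(partial) allocation} $A$ gives pairwise disjoint bundles $A_1,\dots,A_n$ to the agents. We identify it with the set of triples $(i,j,k)$ such that $(j,k)\in A_i$. Thus the allocations are the sets of triples in which no two triples agree in two coordinates. An allocation is \emph{complete} if it uses all $n^2$ cells. Its \emph{utilitarian social welfare}, or simply welfare, is $v(A)=\sum_{i}v_i(A_i)$.

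The \emph{partial} and \emph{complete Umax LSA problems} ask for a partial or a complete allocation, respectively, of maximum welfare. Throughout, $\OPT$ denotes the optimum of the partial problem. It is at least the optimum of the complete problem, so it suffices to compare both algorithms with $\OPT$.

\subsection{Prices and Bids}

Given prices $p\in\mathbb{R}_+^C$, let $p(S)=\sum_{c\in S}p_c$. The \emph{surplus} of agent $i$ is
\[
u_i(p)=\max\{v_i(S)-p(S): S\text{ is a bundle}\}.
\]
To \emph{bid with step} $\delta\in(0,1]$, agent $i$ finds a bundle $S$ attaining this maximum, which is a maximum-weight matching, and updates
\begin{equation}\label{eq:update}
p_c\gets(1-\delta)\,p_c+\delta\,v_{ic}\qquad(c\in S).
\end{equation}
We say that $i$ bids \emph{on} $S$ and on each of its cells. Ties are broken deterministically.

\begin{lemma}\label{lem:bid}
\textup{(a)} A bid by agent $i$ at prices $p$ raises the total price $p(C)$ by $\delta u_i(p)$. It lowers no price, and hence raises no agent's surplus.

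\textup{(b)} For all $p\in\mathbb{R}_+^C$, we have $\OPT\le p(C)+\sum_{i\in N}u_i(p)$.
\end{lemma}
\begin{proof}
(a) The price of $c\in S$ changes by $\delta(v_{ic}-p_c)$, and these changes sum to $\delta u_i(p)$. None is negative, since otherwise dropping $c$ would improve $S$.

(b) Sum the inequalities $v_i(O_i)\le p(O_i)+u_i(p)$ over the disjoint bundles $O_i$ of an optimal allocation.
\end{proof}

\section{Approximation Algorithms for Utilitarian Social Welfare}

We use bids with a small step for the partial problem and bids with step $1$ for the complete problem. The two subsections are independent of each other.

\subsection{Partial LSA}\label{sec:partial}

Set $\delta=1/(8n)$ and $T=8n+1$, so that $\delta/(1+\delta)=1/T$. In Algorithm~\ref{alg:partial}, the agents bid in turn for $T$ passes, and each then claims one of its $T$ bundles at random.

\begin{algorithm}[ht]
\caption{Bidding with small steps}\label{alg:partial}
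Set all prices to $0$\;
\For{$t\gets1,\dots,T$}{
  \lForEach{$i\in N$}{agent $i$ bids with step $\delta$; call its bundle $S_{it}$}
}
Each agent $i$ independently draws a uniform $\tau_i\in[T]$ and \emph{claims} the cells of $S_{i\tau_i}$\;
Give each claimed cell to a claimant who values it most, and \Return the result $A$\;
\end{algorithm}

The output is an allocation, because each agent receives a subset of a bundle and no cell is given twice. We first bound the total price and then compare it with the welfare.

\begin{lemma}\label{lem:price}
The final prices $p$ satisfy $p(C)\ge\bigl(1-(1-1/T)^T\bigr)\OPT$.
\end{lemma}
\begin{proof}
Let $q$ and $q'$ be the prices before and after a pass. The surplus of agent $i$ at its turn is at least $u_i(q')$, so Lemma~\ref{lem:bid} gives
\[
q'(C)-q(C)\ \ge\ \delta\sum_{i\in N}u_i(q')\ \ge\ \delta\bigl(\OPT-q'(C)\bigr).
\]
Equivalently, $\OPT-q'(C)\le(1-1/T)(\OPT-q(C))$. Apply this to all $T$ passes.
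\end{proof}

\begin{lemma}\label{lem:welfare}
The output $A$ and the final prices $p$ satisfy $\E[v(A)]\ge p(C)-\delta^2\sum_{i\in N}\sum_{c\in C}v_{ic}$.
\end{lemma}
\begin{proof}
Fix a cell $c$. For the analysis only, \emph{mark} each bid on $c$ independently with probability $\delta$. By~\eqref{eq:update} and induction on the bids, $p_c$ is the expected value of $c$ to the last marked bidder, where this value is $0$ if no bid is marked.

Suppose that agent $i$ bids on $c$ exactly $b_i$ times. Then $i$ claims $c$ with probability $x_i=b_i/T$, and has a marked bid with probability
\[
y_i=\sum_{s=0}^{b_i-1}\delta(1-\delta)^s\ \le\ \delta^2+b_i\,\delta(1-\delta)\ \le\ \delta^2+x_i.
\]
Here we wrote the first term as $\delta^2+\delta(1-\delta)$ and used $\delta(1-\delta)\le\delta/(1+\delta)=1/T$.

Marks are independent across agents, and so are claims. We may therefore represent these events by $U_i\le y_i$ and $U_i\le x_i$, respectively, where $U_1,\dots,U_n$ are independent and uniform in $[0,1]$. The value of the last marked bidder is at most the highest value of a marked bidder, so
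\[
p_c\ \le\ \E\Bigl[\max_i v_{ic}\one_{\{U_i\le y_i\}}\Bigr]
\ \le\ \E\Bigl[\max_i v_{ic}\one_{\{U_i\le x_i\}}\Bigr]+\sum_i v_{ic}\Pr[x_i<U_i\le y_i].
\]
The last expectation is the contribution of $c$ to $\E[v(A)]$, and each probability is at most $\delta^2$. Now sum over $c$.
\end{proof}

\begin{theorem}\label{thm:partial}
Algorithm~\ref{alg:partial} runs in polynomial time and satisfies $\E[v(A)]\ge(1-1/e)\OPT$. It can be derandomized in polynomial time, which gives a deterministic $(1-1/e)$-approximation algorithm for the partial Umax LSA problem.
\end{theorem}
\begin{proof}
The $n$ allocations $\{(i,j,k):i+j+k\equiv s \pmod n\}$, for $s\in[n]$, partition the set of all triples. Hence $\sum_{i,c}v_{ic}\le n\OPT$, and Lemmas~\ref{lem:price} and~\ref{lem:welfare} give
\[
\E[v(A)]\ge\Bigl(1-(1-1/T)^T-\frac1{64n}\Bigr)\OPT.
\]
The factor on the right is at least $1-1/e$. Indeed, $\ln(1-z)\le-z-z^2/2$ and $e^z\ge1+z$ for $0\le z<1$, so
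\[
(1-1/T)^T\le e^{-1-1/(2T)}\le\frac1e\cdot\frac{2T}{2T+1}=\frac1e-\frac1{e(16n+3)}\le\frac1e-\frac1{64n}.
\]

The algorithm computes $nT=O(n^2)$ matchings. Every price is an integer multiple of $(8n)^{-nT}$ between $0$ and the largest value, so all numbers have polynomial length.

To derandomize, fix $\tau_1,\dots,\tau_n$ in turn, each time choosing among the $T$ options one that maximizes the conditional expected welfare. This expectation never decreases. It is computable in polynomial time: with the agents sorted by nonincreasing $v_{ic}$, cell $c$ contributes $\sum_i v_{ic}x_i\prod_{h<i}(1-x_h)$, where $x_i$ is now the conditional probability that $i$ claims $c$.
\end{proof}

\subsection{Complete LSA}\label{sec:complete}

For $n=1$, the unique complete allocation has welfare $\OPT$. Assume that $n\ge2$ and set $m=\lfloor n/2\rfloor$, so that $2m\le n\le3m$. Algorithm~\ref{alg:complete} serves $m$ agents greedily and keeps $n-m$ items, which leaves enough room to complete the square.

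\begin{algorithm}[ht]
\caption{Bidding with full steps}\label{alg:complete}
Set all prices to $0$, and let $N'\gets\emptyset$\;
\While{$|N'|<m$}{
  An agent of largest surplus in $N\setminus N'$ bids with step $1$ and joins $N'$\;
}
Let $B$ give each cell that received a bid to its last bidder\;
Let $M'$ consist of the $n-m$ items that contribute most to $v(B)$\;
\Return a complete allocation containing $B\cap(N'\times M'\times R)$, found by Lemma~\ref{lem:extend}\;
\end{algorithm}

Each agent bids at most once, so $B$ is an allocation.

\begin{lemma}\label{lem:greedy}
The allocation $B$ satisfies $v(B)\ge\frac{m}{n+m}\OPT$.
\end{lemma}
\begin{proof}
Let $p$ be the final prices, and let $g_i$ be the surplus of $i\in N'$ at the time of its bid. Each price is the value of the last bidder, or $0$ if there is none. Hence $v(B)=p(C)=\sum_{i\in N'}g_i$ by Lemma~\ref{lem:bid}(a). Surpluses never increase, so $u_i(p)\le g_i$ for $i\in N'$. An agent $i\notin N'$ was passed over at every step, so $u_i(p)\le\min_{h\in N'}g_h\le v(B)/m$. By Lemma~\ref{lem:bid}(b),
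\[
\OPT\le v(B)+v(B)+\frac{n-m}{m}\,v(B)=\frac{n+m}{m}\,v(B).\qedhere
\]
\end{proof}

For the completion, recall K\H{o}nig's theorem: the edges of a bipartite graph of maximum degree at most $d$ can be colored with $d$ colors so that each color class is a matching. To find such a coloring in polynomial time, add vertices and edges to obtain a $d$-regular bipartite multigraph, and remove a perfect matching $d$ times.

\begin{lemma}\label{lem:extend}
If $|N'|=m$ and $|M'|=n-m$, then every allocation contained in $N'\times M'\times R$ can be extended to a complete allocation in polynomial time.
\end{lemma}
\begin{proof}
Suppose that some $i\in N'$ does not yet receive some $j\in M'$. Then $i$ is busy in fewer than $n-m$ rounds and $j$ is in use in fewer than $m$ rounds. Some round $k$ is thus free for both, and we add $(i,j,k)$. Repeat until every agent in $N'$ receives every item in $M'$.

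Each agent in $N'$ is now idle in exactly $m$ rounds. The bipartite graph joining these $m$ agents to their idle rounds has maximum degree $m$. Color it with the $m$ items of $M\setminus M'$, and add $(i,j,k)$ whenever the edge $(i,k)$ has color $j$.

The agents in $N'$ now hold $m$ disjoint perfect matchings between $M$ and $R$. The unused cells therefore form an $(n-m)$-regular bipartite graph. Color it with the $n-m$ agents of $N\setminus N'$, and give each of them its color class.
\end{proof}

\begin{theorem}\label{thm:complete}
Algorithm~\ref{alg:complete} finds, in deterministic polynomial time, a complete allocation of welfare at least $\OPT/6$. In particular, it is a $(1-1/e)/4$-approximation algorithm for the complete Umax LSA problem.
\end{theorem}
\begin{proof}
The items in $M'$ account for at least a fraction $(n-m)/n$ of $v(B)$, and the completion adds only nonnegative values. By Lemma~\ref{lem:greedy}, the output has welfare at least
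\[
\frac{m(n-m)}{n(n+m)}\,\OPT\ \ge\ \frac{\OPT}{6},
\]
because $6m(n-m)-n(n+m)=(n-2m)(3m-n)\ge0$. Moreover, $1/6>(1-1/e)/4$ since $e<3$. The algorithm computes $O(n^2)$ matchings, and each price is $0$ or an input value.
\end{proof}

\section{Concluding Remarks and Future Work}

We derived both approximation guarantees of~\cite{KRS} from the update~\eqref{eq:update} and Lemma~\ref{lem:bid}, and improved the constant for complete allocations to $1/6$.

The analysis in~\cite{KRS} compares the welfare with the optimum of the configuration LP, and our proofs give this stronger comparison as well. A solution of that LP assigns a random bundle $O_i$ to each agent so that $\sum_i\Pr[c\in O_i]\le1$ for every cell $c$, and its value is $\sum_i\E[v_i(O_i)]$. Taking expectations in the proof of Lemma~\ref{lem:bid}(b) bounds this value by $p(C)+\sum_iu_i(p)$. The only other property of $\OPT$ used in the estimates is $\sum_{i,c}v_{ic}\le n\OPT$, which survives when $\OPT$ is increased. Hence both theorems hold with the LP optimum in place of $\OPT$.

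Two questions arise. Can an equally short argument beat $1-1/e$ for partial allocations? Can the ratio for complete allocations be raised substantially by using the valuations during the completion, which at present ignores them?

\end{document}
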